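\documentclass{article}
\usepackage[a4paper,hmargin={2.54cm,2.54cm},vmargin={3.17cm,3.17cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tx}{\tilde{x}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\textbf{A Short Proof of Global Convergence for the Inertial Bregman Proximal Gradient Algorithm}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Zhang and Peng proved that the inertial Bregman proximal gradient iterates for a nonconvex composite problem have finite length and converge to a critical point, provided that an auxiliary function of two variables has the Kurdyka--{\L}ojasiewicz (KL) property at one cluster point. We give a short, self-contained proof of their theorem. We evaluate the desingularizing function at the remainders of the series of squared step lengths, and this bounds each step by a single term of a telescoping sum. The proof needs no abstract convergence theorem, no recursion between consecutive step lengths and no second derivative of the kernel. It applies the KL inequality only to the objective.
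\end{abstract}

\section{Introduction}
We study the composite problem
\begin{equation}\label{P}
\inf\{\Psi(x):=f(x)+g(x):\ x\in\R^d\},\tag{P}
\end{equation}
where $f$ is continuously differentiable, $g$ is proper and lower semicontinuous, and neither has to be convex. Sparse recovery and phase retrieval are typical examples.

The classical analysis of the proximal gradient method needs $\nabla f$ to be globally Lipschitz. Bauschke, Bolte and Teboulle \cite{BBT} replaced this requirement by a comparison of $f$ with a convex kernel $h$, and Bolte, Sabach, Teboulle and Vaisbourd \cite{BSTV} extended the approach to nonconvex problems. A heavy-ball term was added to the Euclidean method by Ochs, Chen, Brox and Pock \cite{iPiano}, and to the Bregman method with Lipschitz gradients by Bo\c{t}, Csetnek and L\'aszl\'o \cite{BCL}. Zhang, Zhang and Peng \cite{ZZP} joined the two developments in the inertial Bregman proximal gradient algorithm (iBPG). Their main result \cite[Theorem 2]{ZZP} gives finite length and convergence to a critical point when
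\[
H_M(x,y):=\Psi(x)+MD_h(x,y)
\]
has the KL property at a cluster point $(\tx,\tx)$ of the pairs $(x^k,x^{k-1})$. Here $D_h$ is the Bregman distance of $h$.

The proofs we know of this theorem and its close relatives \cite{iPiano,BCL,Ochs,ZZP,AHGP} share one plan. They estimate the subgradients of a Lyapunov function on the product space and apply the KL inequality to that function. The subgradient is controlled by earlier steps and the decrease by later ones. The outcome is therefore an inequality with a lag, such as
\begin{equation}\label{lag}
\delta_{k+1}^2\le \epsilon_k(\delta_k+\delta_{k-1}),\qquad \delta_k:=\|x^k-x^{k-1}\|,
\end{equation}
where $\epsilon_k$ is a telescoping difference. A further argument extracts summability from \eqref{lag}, while keeping the iterates in the region where the KL inequality holds. In \cite{ZZP} this part is delegated to \cite[Theorem 3.7]{iPiano}.

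We work with a different quantity. Put $s_k^2=\delta_k^2+\delta_{k+1}^2$ and $r_k=a\sum_{j\ge k}s_j^2$ for a suitable $a>0$. If $\psi$ is the desingularizing function and $\Phi$ is a suitable positive combination of $\psi$ and the square root, we show that near $\tx$
\[
s_k\le\Phi(r_k)-\Phi(r_{k+1}).
\]
There is no lag, because the same number $s_k$ controls the subgradient and determines the decrement $r_k-r_{k+1}$. This one inequality both keeps the iterates near $\tx$ and bounds their length.

The ingredients have precedents. The descent and subgradient estimates are the usual ones \cite{iPiano,BCL,ZZP}. Telescoping a concave function and trapping the iterates in a ball is {\L}ojasiewicz's method, in the discrete form of \cite{AMA,ABS}. The use of remainders goes back to Dini's theorem that $\sum_k c_k/(\sum_{j\ge k}c_j)^{\theta}<\infty$ for every convergent positive series $\sum_k c_k$ and every $\theta<1$ \cite{Knopp}. The closest antecedent is in continuous time, where Feireisl and Simondon \cite{FS} combined a power-type {\L}ojasiewicz inequality with the tail integral of the squared velocity; see also Huang and Tak\'a\v{c} \cite{HT}. Letting a square root account for the quadratic inertial term is familiar from results that transfer the KL property to a Lyapunov function, due to Li and Pong \cite{LP} and to Josz, Lai and Li \cite[Proposition 3.7]{JLL}. The latter authors also measure steps by $s_k$. Our contribution is to run the remainder argument on the inertial iteration, with an arbitrary desingularizing function, where it replaces both the product-space analysis and \eqref{lag}. None of the results just cited is used in the proof.

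\medskip
\noindent\textbf{Outline and Contributions.} Section 2 fixes the definitions and Section 3 describes the algorithm. Section 4 begins with one comparison inequality. In Section 4.1 that inequality gives criticality of cluster points and a bound on $r_k$. Section 4.2 states the global convergence theorem, which contains \cite[Theorem 2]{ZZP} with its full range of parameters and without its hypothesis on $\nabla^2h$. The Appendix contains the complete proofs.

\section{Preliminaries}
We write $\N=\{0,1,2,\dots\}$ and give $\R^d$ its Euclidean inner product and norm. The closed ball with center $x$ and radius $\rho$ is $B_\rho(x)$, and $\dist(0,S)=\inf_{v\in S}\|v\|$, with $\inf\emptyset=\infty$. In the next two definitions, $F:\R^n\to(-\infty,\infty]$ is proper and lower semicontinuous, and $\dom F=\{x:F(x)<\infty\}$.

\begin{definition}[Subdifferentials \cite{RW}]\label{def:sub}
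Let $x\in\dom F$. The Fr\'echet subdifferential $\hat\partial F(x)$ consists of the vectors $v$ such that
\[
F(u)\ge F(x)+\langle v,u-x\rangle+o(\|u-x\|)\quad\text{as }u\to x.
\]
The limiting subdifferential $\partial F(x)$ consists of the limits of sequences $v^i\in\hat\partial F(u^i)$ with $u^i\to x$ and $F(u^i)\to F(x)$. Both sets are empty outside $\dom F$. The point $x$ is critical if $0\in\partial F(x)$.
\end{definition}

Since $f$ is $C^1$, a point $x$ is critical for $\Psi$ exactly when $0\in\nabla f(x)+\partial g(x)$. We shall use Fermat's rule, which is immediate from Definition \ref{def:sub}: for a differentiable function $Q$,
\begin{equation}\label{fermat}
x\text{ minimizes }F+Q\quad\Longrightarrow\quad-\nabla Q(x)\in\hat\partial F(x)\subseteq\partial F(x).
\end{equation}

\begin{definition}[KL property \cite{ABS,BST}]\label{def:KL}
Let $\partial F(\bar x)\neq\emptyset$. We say that $F$ has the KL property at $\bar x$ if there are $\eta\in(0,\infty]$, a neighborhood $U$ of $\bar x$, and a continuous concave function $\psi:[0,\eta)\to[0,\infty)$ with $\psi(0)=0$, of class $C^1$ with $\psi'>0$ on $(0,\eta)$, such that
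\[
\psi'\big(F(x)-F(\bar x)\big)\,\dist\big(0,\partial F(x)\big)\ge1
\qquad\text{whenever }x\in U\text{ and }0<F(x)-F(\bar x)<\eta.
\]
\end{definition}

\subsection{Smooth Adaptable Functions}
For a $C^1$ function $\phi:\R^d\to\R$, put
\[
D_\phi(x,y):=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle .
\]
For a convex kernel $h$, this is the Bregman distance. If $h$ is $\sigma$-strongly convex, then $D_h(x,y)\ge\frac\sigma2\|x-y\|^2$.

\begin{definition}[\cite{BSTV}]
Let $L>0$. The pair $(f,h)$ is $L$-smooth adaptable if $Lh-f$ and $Lh+f$ are convex, that is, if $|D_f(x,y)|\le LD_h(x,y)$ for all $x,y\in\R^d$.
\end{definition}

\section{Inertial Bregman Proximal Gradient Algorithm}
The following hypotheses are among the standing assumptions of \cite{ZZP}.

\begin{assumption}\label{ass:1}
\begin{enumerate}[(i)]
\item The kernel $h:\R^d\to\R$ is $C^1$ and $\sigma$-strongly convex, with $\sigma>0$.
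\item The function $f:\R^d\to\R$ is $C^1$, and $(f,h)$ is $L$-smooth adaptable.
\item The function $g:\R^d\to(-\infty,\infty]$ is proper and lower semicontinuous.
\end{enumerate}
\end{assumption}

\begin{algorithm}[H]
\caption{iBPG \cite{ZZP}}
\begin{algorithmic}
\STATE \textbf{Input:} $x^0=x^{-1}\in\R^d$, step sizes $0<\underline\lambda\le\lambda_k\le\bar\lambda$, inertial parameters $0\le\beta_k\le\bar\beta$.
\STATE For each $k\in\N$, choose
\begin{equation}\label{step}
x^{k+1}\in\argmin_{u\in\R^d}\Big\{\lambda_kg(u)+\big\langle u,\lambda_k\nabla f(x^k)-\beta_k(x^k-x^{k-1})\big\rangle+D_h(u,x^k)\Big\}.
\end{equation}
\end{algorithmic}
\end{algorithm}

The parameter condition of \cite[Theorem 2]{ZZP} is $\frac{\bar\beta}{\sigma\underline\lambda}<\frac1{\bar\lambda}-L-\frac{\bar\beta}{\sigma\underline\lambda}$. We use it in the following equivalent form.

\begin{assumption}\label{ass:2}
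The constants $\gamma:=\bar\beta/\underline\lambda$ and $\mu:=\frac\sigma2(\bar\lambda^{-1}-L)$ satisfy $\gamma<\mu$.
\end{assumption}

Divide the objective in \eqref{step} by $\lambda_k$ and add a constant. The update then says that $x^{k+1}$ minimizes $\Psi+Q_k$, where
\begin{equation}\label{Q}
Q_k(u):=\frac1{\lambda_k}D_h(u,x^k)-D_f(u,x^k)-\frac{\beta_k}{\lambda_k}\langle x^k-x^{k-1},u-x^k\rangle .
\end{equation}
In particular, $\Psi(x^k)$ is finite for $k\ge1$.

\section{Convergence Analysis of iBPG}
From now on Assumptions \ref{ass:1} and \ref{ass:2} are in force, and $\{x^k\}_{k\in\N}$ is generated by iBPG. We put $a:=(\mu-\gamma)/4>0$, $\kappa:=\underline\lambda^{-1}+L$, and
\[
\delta_k:=\|x^k-x^{k-1}\|,\qquad s_k:=\sqrt{\delta_k^2+\delta_{k+1}^2},\qquad E_k:=\Psi(x^k)+\frac\mu2\delta_k^2 .
\]
The first lemma compares the new iterate with an arbitrary point $u$. Descent is the case $u=x^k$.

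\begin{lemma}\label{lem:1}
For all $k\ge1$ and $u\in\R^d$,
\begin{equation}\label{compare}
\Psi(x^{k+1})+\mu\delta_{k+1}^2-\gamma\delta_k\delta_{k+1}\le\Psi(u)+\kappa D_h(u,x^k)+\gamma\delta_k\|u-x^k\| .
\end{equation}
In particular,
\begin{equation}\label{descent}
E_k-E_{k+1}\ge2as_k^2 .
\end{equation}
\end{lemma}

\begin{remark}\label{rem:exist}
In \cite{ZZP}, $\Psi$ is also bounded below and supercoercive, meaning that $\Psi(u)/\|u\|\to\infty$ as $\|u\|\to\infty$. These hypotheses supply the iterates and a cluster point. Indeed, the lower bound in \eqref{sandwich} below makes the lower semicontinuous function $\Psi+Q_k$ coercive, so \eqref{step} has a solution, and $\Psi(x^k)\le E_1$ for $k\ge1$ makes the sequence bounded. They play no other role here.
\end{remark}

\subsection{Stationary Convergence}
One passage to the limit in \eqref{compare} identifies the limiting objective value and proves criticality. Summing \eqref{descent} then bounds the remainders.

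\begin{lemma}\label{lem:2}
Let $\tx$ be a cluster point of $\{x^k\}_{k\in\N}$.
\begin{enumerate}[(i)]
\item We have $\sum_k s_k^2<\infty$ and $\Psi(x^k)\to\Psi(\tx)\in\R$, and $\tx$ is a critical point of $\Psi$.
\item The remainders $r_k:=a\sum_{j\ge k}s_j^2$ satisfy
\begin{equation}\label{tail}
2r_k\le\big[\Psi(x^{k+1})-\Psi(\tx)\big]+\mu s_k^2\qquad(k\ge1).
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{Global Convergence}
One of the two terms on the right of \eqref{tail} is at least $r_k$. Either way $s_k$ is bounded below in terms of $r_k$: through the KL inequality for the first term, and directly for the second. This leads to the main result.

\begin{theorem}\label{thm}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, and let $\{x^k\}_{k\in\N}$ be generated by iBPG. Let $\tx$ be a cluster point near which $\nabla f$ and $\nabla h$ are Lipschitz continuous. Suppose that
\begin{enumerate}[(a)]
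\item $H_M$ has the KL property at $(\tx,\tx)$ for some $M\ge0$, or
\item $\Psi$ has the KL property at $\tx$.
\end{enumerate}
Then
\begin{enumerate}[(i)]
\item $\sum_{k=1}^\infty\|x^k-x^{k-1}\|<\infty$;
\item the whole sequence converges to $\tx$, which is a critical point of $\Psi$.
\end{enumerate}
\end{theorem}

\begin{remark}
Case (a) contains \cite[Theorem 2]{ZZP}. The parameter condition is the same, and every $M$ admitted there satisfies $M\ge\gamma/\sigma\ge0$. The KL property is required at one cluster point only, with an arbitrary desingularizing function. That theorem assumes further that $\nabla f$ and $\nabla h$ are Lipschitz on all bounded sets, and that $\nabla^2h$ exists and is bounded on bounded sets.
\end{remark}

\begin{remark}
The most direct earlier proof we know for the iteration \eqref{step} is that of \cite[Theorem 12]{BCL}, which assumes globally Lipschitz gradients and the KL property everywhere. Besides the descent and subgradient estimates, it uses:
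\begin{itemize}
\item a second subgradient estimate, for the Lyapunov function on $\R^{2d}$;
\item closedness of the limiting subdifferential;
\item compactness of the cluster set and the uniformized KL property of \cite{BST};
\item a separate case for finite termination;
\item the arithmetic--geometric mean inequality applied to \eqref{lag}, followed by a summability lemma for second-order recursions.
\end{itemize}
Our proof needs none of these. In their place it uses the alternative provided by \eqref{tail} and a one-line induction.
\end{remark}

\section*{Appendix}

\subsection*{A\quad Proof of Lemma \ref{lem:1}}
Apply $|D_f|\le LD_h$, strong convexity of $h$ and the Cauchy--Schwarz inequality to \eqref{Q}. Since $\lambda_k^{-1}-L\ge2\mu/\sigma>0$, we obtain, for all $k\in\N$ and $u\in\R^d$,
\begin{equation}\label{sandwich}
\mu\|u-x^k\|^2-\gamma\delta_k\|u-x^k\|\le Q_k(u)\le\kappa D_h(u,x^k)+\gamma\delta_k\|u-x^k\| .
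\end{equation}
Inserting these bounds in $\Psi(x^{k+1})+Q_k(x^{k+1})\le\Psi(u)+Q_k(u)$ gives \eqref{compare}. The choice $u=x^k$ gives
\[
E_k-E_{k+1}\ge\frac\mu2s_k^2-\gamma\delta_k\delta_{k+1}\ge\frac{\mu-\gamma}2s_k^2,
\]
which is \eqref{descent}.\qed

\subsection*{B\quad Proof of Lemma \ref{lem:2}}
(i) Let $x^{k_i}\to\tx$. By \eqref{descent}, $\{E_k\}_{k\ge1}$ is nonincreasing. Since $E_k\ge\Psi(x^k)$ and $\Psi$ is lower semicontinuous, its limit $\zeta$ satisfies $\zeta\ge\Psi(\tx)>-\infty$. Summing \eqref{descent} gives $\sum_ks_k^2<\infty$, so $\delta_k\to0$ and $\Psi(x^k)\to\zeta$. Letting $k=k_i\to\infty$ in \eqref{compare}, we get
\[
\Psi(\tx)\le\zeta\le\Psi(u)+\kappa D_h(u,\tx)\qquad\text{for all }u\in\R^d.
\]
The choice $u=\tx$ shows that $\zeta=\Psi(\tx)$. The same inequality says that $\tx$ minimizes $\Psi+\kappa D_h(\cdot,\tx)$, so $0\in\partial\Psi(\tx)$ by \eqref{fermat}.

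\medskip\noindent
(ii) Summing \eqref{descent} from $k+1$ onwards gives $2r_{k+1}\le\Psi(x^{k+1})-\Psi(\tx)+\frac\mu2\delta_{k+1}^2$. Add $2as_k^2\le\frac\mu2s_k^2$ and use $\delta_{k+1}\le s_k$.\qed

\subsection*{C\quad Proof of Theorem \ref{thm}}
\textbf{Step 1: (a) implies (b).} We have $H_M(u,y)\ge\Psi(u)$, with equality when $u=y$. Hence $v\in\hat\partial\Psi(x)$ implies $(v,0)\in\hat\partial H_M(x,x)$. Taking limits along the diagonal gives $\partial\Psi(x)\times\{0\}\subseteq\partial H_M(x,x)$, so $\dist(0,\partial\Psi(x))\ge\dist(0,\partial H_M(x,x))$. Thus the KL inequality for $H_M$ at $(x,x)$ implies the one for $\Psi$ at $x$. Also $\partial\Psi(\tx)\neq\emptyset$ by Lemma \ref{lem:2}(i). We may therefore assume (b), with $U$, $\eta$, $\psi$ as in Definition \ref{def:KL}.

\medskip\noindent
\textbf{Step 2: the telescoping inequality.} Choose $\rho>0$ such that $B_{2\rho}(\tx)\subseteq U$ and $\nabla f$, $\nabla h$ have a common Lipschitz constant $\ell>0$ on this ball. Put
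\[
b:=\frac{\ell}{\underline\lambda}+\ell+\gamma,\qquad \Phi(t):=\frac{b\,\psi(t)+2\sqrt{\mu t}}{a}\quad(0\le t<\eta).
\]
The function $\Phi$ is nonnegative, continuous and concave, and $\Phi(0)=0$. By Lemma \ref{lem:2}(i) there is $K\ge1$ such that $s_k\le\rho$, $r_k<\eta$ and $\Psi(x^{k+1})-\Psi(\tx)<\eta$ for all $k\ge K$. We claim that
\begin{equation}\label{key}
s_k\le\Phi(r_k)-\Phi(r_{k+1})\qquad\text{whenever }k\ge K\text{ and }x^k\in B_\rho(\tx).
\end{equation}
Both sides vanish if $s_k=0$, so let $s_k>0$; then $r_k>0$. The points $x^k$ and $x^{k+1}$ lie in $B_{2\rho}(\tx)$, and
\[
\nabla Q_k(x^{k+1})=\frac{\nabla h(x^{k+1})-\nabla h(x^k)}{\lambda_k}-\big(\nabla f(x^{k+1})-\nabla f(x^k)\big)-\frac{\beta_k}{\lambda_k}(x^k-x^{k-1}).
\]
Hence \eqref{fermat} gives $\dist(0,\partial\Psi(x^{k+1}))\le bs_k$. By \eqref{tail}, at least one of the following holds.
\begin{itemize}
\item $\Psi(x^{k+1})-\Psi(\tx)\ge r_k$. Then the KL inequality applies at $x^{k+1}$, and since $\psi'$ is nonincreasing, $bs_k\psi'(r_k)\ge1$.
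\item $\mu s_k^2\ge r_k$. Then $s_k\sqrt{\mu/r_k}\ge1$.
\end{itemize}
In both cases $as_k\Phi'(r_k)\ge1$. Multiplying by $s_k$ and using concavity proves \eqref{key}:
\[
s_k\le\Phi'(r_k)\,as_k^2=\Phi'(r_k)(r_k-r_{k+1})\le\Phi(r_k)-\Phi(r_{k+1}).
\]

\medskip\noindent
\textbf{Step 3: summation.} Since $\tx$ is a cluster point and $\Phi(r_k)\to0$, the inequality
\[
\|x^k-\tx\|+\Phi(r_k)\le\rho
\]
holds for some index $k=m\ge K$. It passes from $k$ to $k+1$ by \eqref{key}, because $\|x^{k+1}-x^k\|\le s_k$. Thus \eqref{key} applies to every $k\ge m$, and
\[
\sum_{k\ge m}\|x^{k+1}-x^k\|\le\Phi(r_m)<\infty .
\]
This proves (i). The sequence is therefore Cauchy and converges to its cluster point $\tx$, which is critical by Lemma \ref{lem:2}(i). This proves (ii).\qed

\end{document}
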